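# Approximate max-flow min-cut theorems for key-cast and secure multicast with eavesdropping nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langberg and Effros characterized the acyclic networks that support secure multicast, or key-cast, at some positive rate when every node can generate randomness and any one node may be eavesdropped. They left the rate open. We determine it up to a factor that depends on neither the size of the network nor its link capacities. Every node is assumed to have private randomness, and $k$ is the number of terminals. For secure multicast over any directed network with $t$ colluding eavesdropping nodes, a polynomial-time algorithm approximates the capacity within a factor $4(t+1)k$. For key-cast over an acyclic network with one eavesdropping node, the factor is $O(k^6)$. In both cases the capacity is compared with the least total capacity of links whose removal makes secrecy impossible. The upper bounds hold for arbitrary codes with weak secrecy, and the lower bounds use linear codes with zero error and perfect secrecy. Already for one terminal and one eavesdropping node, finding the exact secure-multicast capacity is as hard as multiple-unicast network coding, and it is undecidable whether some zero-error, perfectly secret code attains a given rate.

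## I. Introduction

In secure multicast, a source sends a message to a set of terminals and hides it from eavesdroppers inside the network. In *key-cast* [2], the terminals need only agree on a secret key, which may mix randomness from many nodes. When only the source has randomness and the eavesdropper taps a bounded number of unit-capacity links, the secure-multicast capacity is given by a minimum cut [5]. That formula fails when relays have randomness or when whole nodes are eavesdropped. A node far from every source-terminal path may then supply a one-time pad, and a message may safely cross an eavesdropped cut vertex.

Langberg and Effros [1] used alternating paths to determine when a positive rate is possible, for both tasks, against one eavesdropping node. For a single terminal, related positivity criteria are due to Jain [3] and to Renault, Renou and Tomala [4]. Ando et al. [13] study one-shot codes on undirected networks.

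Less is known about the rate. With non-uniform wiretap sets it is NP-hard to compute [6]. With one tapped link and randomness at all nodes it is as hard as multiple unicast [7]. Outer bounds that account for reverse edges appear in [8], a single additional key node is studied in [9], and the best routing rate against eavesdropping nodes is found in [10]. For key-cast, [11] and [12] give rates under connectivity assumptions. We know of no earlier work that approximates either capacity, on general networks in this setting, within a factor independent of the network. We ask the quantitative forms of the two questions of [1].

**Question 1 (Secure-multicast rate).** *Given a network with link capacities, in which every node has randomness, how fast can a source send a message to the terminals while hiding it from any $t$ eavesdropping nodes?*

**Question 2 (Key-cast rate).** *In such a network, how fast can the terminals obtain a common key that is hidden from every single non-terminal node?*

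Both answers use the same kind of cut. Let $\lambda$ be the least total capacity of links whose removal leaves a network with no positive rate.

- **Secure multicast.** With one terminal, the capacity lies between $\lambda/(4(t+1))$ and $\lambda$ (Theorem 3.1). Cycles are allowed. The obstacle to packing many alternating paths is that each *collider*, where two pads meet, must deliver their sum to the terminal, and these deliveries compete for capacity. We let paths collide only at or next to *hubs*, the nodes with a large flow to the terminal. One linear code then serves all colliders together, and the packing becomes an ordinary maximum-flow problem. With $k$ terminals the lower bound loses a factor $k$, and this loss is necessary for the cut $\lambda$. The exact problem contains multiple unicast (Theorem 3.2).

- **Key-cast.** In acyclic networks with one eavesdropping node, the capacity lies between $\lambda/(1404k^5)$ and $k\lambda$ (Theorem 4.1). Different eavesdroppers may call for different sources. Adding one key per eavesdropper would lose a factor equal to the number of nodes. We show that $O(k^2)$ keys suffice. The nodes that can learn a suitably built key lie on $O(k^2)$ chains, and sources chosen against the last node of a chain also defeat all its earlier nodes.

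Several ingredients are known. The treatment of one alternating path is the padding protocol of [1]; see also [3], [4]. Capping flow to obtain robustness comes from multiroute flows [15], [16]. A doubled graph for paths that run backward and then forward is used in trek separation [17]. We also use the duality between multicast and computing a sum [18], [19], coset coding [20], and the conditional mutual information bound for key agreement [21], [22].

Section II gives the model. Sections III and IV answer Questions 1 and 2. The reduction from multiple unicast is in the Appendix.

## II. Model

- **Instances.** A network is a directed graph $G=(V,E)$ with positive integer capacities $c_e$ and a set $D$ of $k$ terminals. For $\Gamma\subseteq E$ write $c(\Gamma)=\sum_{e\in\Gamma}c_e$. Let $\rho(v,d)$ be the maximum flow from $v$ to $d$. Every node $v$ holds an independent, finite-valued random variable $\xi_v$, chosen by the code designer.

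- **Codes.** A code of blocklength $n$ is a fixed finite sequence of transmissions. Each is a function of what its sender knows at that time. The alphabets used on edge $e$ have total size at most $nc_e$ bits. The *view* of a set of nodes consists of their randomness and everything they receive.

- **Secure multicast.** A source $s\notin D$ also holds a uniform message $K$, independent of all $\xi_v$. The instance specifies an integer $t\ge1$ and a set $U\subseteq V\setminus(D\cup\{s\})$ of vulnerable nodes. Every $B\subseteq U$ with $|B|\le t$ is an eavesdropping set. A tapped link is modeled by subdividing it with a vulnerable node. The setting of [1] has $G$ acyclic, $t=1$ and $U=V\setminus(D\cup\{s\})$.

- **Key-cast.** As in [1], $G$ is acyclic and terminals have no outgoing edges. We assume $k\ge2$ and $V\neq D$. The key $K$ is a uniformly distributed function of $(\xi_v)_{v\in V}$. The eavesdropping sets are the singletons $\{u\}$ with $u\in V\setminus D$.

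**Definition 2.1 (Capacity).** Rate $R$ is achievable if there are codes with $n\to\infty$ and $H(K)/n\to R$ such that every terminal recovers $K$ with vanishing error probability, and $I(K;\text{view of }B)=o(n)$ for every eavesdropping set $B$. The suprema of the achievable rates are $C_{\rm sec}$ and $C_{\rm key}$. A code is *perfect* if it has zero error and zero leakage.

Our lower bounds use perfect codes, so they also hold under the requirements of [1].

**Definition 2.2 (Linked nodes).** For $\Gamma\subseteq E$, let $Z_d(\Gamma)$ be the set of nodes with a directed path to $d$ in $G-\Gamma$. A node $v$ is *linked to $d$ under $(\Gamma,B)$* if $G-\Gamma$ has a path from $v$ to $d$, ignoring edge directions, whose nodes all lie in $Z_d(\Gamma)\setminus B$.

A directed path to $d$ that avoids $\Gamma$ and $B$ is such a path. An unlinked node stays unlinked when $\Gamma$ or $B$ grows.

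**Definition 2.3 (Cut values).**

- $\lambda_{\rm sec}$ is the least $c(\Gamma)$ such that, for some eavesdropping set $B$ and some $d\in D$, the source is not linked to $d$ under $(\Gamma,B)$.
- $\lambda_{\rm key}$ is the least $c(\Gamma)$ such that, for some $u\in V\setminus D$, no node is linked to all terminals under $(\Gamma,\{u\})$.

Questions 1 and 2 now ask how close $C_{\rm sec}$ and $C_{\rm key}$ are to these values. Our theorems imply that each capacity vanishes exactly when its cut value does, which justifies the description of $\lambda$ in the Introduction.

**Conventions.** Our schemes are linear over $\mathbb F=GF(q)$, with $q$ a sufficiently large power of 2. A scheme has *congestion* $\gamma$ if each edge $e$ carries at most $\gamma c_e$ symbols. A perfect scheme that delivers $r$ symbols with congestion $\gamma$ achieves rate $r/\gamma$. Multiplying all $c_e$ by an integer multiplies capacities and cut values by that integer, and we use this to make parameters integral. A family of paths is *feasible* if no edge is used by more paths than its capacity.

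Given $r\le F$, fix $\mu_1,\dots,\mu_F\in\mathbb F^r$ such that any $r$ of them are linearly independent. For independent uniform symbols $m_1,\dots,m_F$,

$$
\sum_{p=1}^F m_p\mu_p\ \text{ is uniform and independent of any } F-r \text{ of the } m_p. \tag{1}
$$

## III. Answering Question 1

We first take $D=\{d\}$, and return to general $D$ in Section III-E.

### A. Preliminary definitions

**Definition 3.1 (Hubs and routes).** Fix an integer $\theta\ge1$. A node $v$ is a *hub* if $v=d$ or $\rho(v,d)\ge\theta$. The directed graph $H=H(d,\theta)$ is built as follows.

- A hub $v$ gives one vertex, written $v=v^+=v^-$. Any other node gives two vertices and an arc $v^-\to v^+$ of infinite capacity.
- An edge $e=(v,w)$ with $w$ not a hub gives a *forward* arc $e^+:v^+\to w^+$ and a *backward* arc $e^-:w^-\to v^-$.
- An edge $e=(v,w)$ with $w$ a hub gives a new vertex $z_e$, called a *port*. Its forward arc is $e^+:v^+\to z_e$ and its backward arc is $e^-:z_e\to v^-$. Two arcs of infinite capacity, one in each direction, join $z_e$ and $w$.

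The arcs $e^+$ and $e^-$ each have capacity $c_e$. A *route from $v$* is a simple directed path in $H$ from $v^+$ to $d$. It *visits* a node $x$ if it contains $x^+$ or $x^-$. It *avoids* $\Gamma$ if it uses no arc $e^\pm$ with $e\in\Gamma$. A segment $v^+\to z_e\to v^-$ is a *U-turn*.

A U-turn does not visit the head of $e$. This is how a route can collide next to an eavesdropped hub.

**Lemma 3.1.** *Let $\Gamma\subseteq E$, and let $B$ be a set of hubs other than $d$.*

(a) *In a feasible family of routes, fewer than $2\theta$ routes visit any given non-hub.*

(b) *If $v$ is linked to $d$ under $(\Gamma,B)$, then some route from $v$ avoids $\Gamma$ and visits no node of $B$.*

(c) *If $c(\Gamma)<\theta$, the converse of (b) holds.*

*Proof.* Let $x$ be a non-hub. A route that contains $x^+$ continues from there along forward arcs until it reaches a port. A route that contains $x^-$ arrived there from a port along backward arcs. In either case,

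$(*)$ $G$ has a directed path from $x$ to a hub, and the route uses $e^+$ or $e^-$ for every edge $e$ of that path.

(a) Let $X\ni x$ be the source side of a minimum cut from $x$ to $d$. Its capacity is below $\theta$, so $X$ contains no hub. By $(*)$, each route visiting $x$ uses an arc of an edge leaving $X$. These arcs have total capacity below $2\theta$.

(b) Delete from $H$ the hubs in $B$ and the arcs of $\Gamma$. For each $x\in Z_d(\Gamma)\setminus B$, the vertices $x^+$ and $x^-$ can still reach each other. Only the path from $x^+$ to $x^-$, for a non-hub $x$, needs proof. Follow a directed path from $x$ to $d$ in $G-\Gamma$ up to the port of its first hub, and return along the backward arcs. The nodes visited are not hubs, so they are not in $B$.

Each edge $(x,y)\notin\Gamma$ within $Z_d(\Gamma)\setminus B$ gives paths from $x^+$ to $y^+$ and from $y^-$ to $x^-$. Hence $v^+$ reaches $d$.

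(c) Since $c(\Gamma)<\theta$, all hubs lie in $Z_d(\Gamma)$. By $(*)$, so do all nodes visited by a route that avoids $\Gamma$. Removing its U-turns leaves an undirected walk in $G-\Gamma$ through those nodes. ∎

### B. Statement of the main theorem

**Theorem 3.1.** *For every secure-multicast instance with one terminal, with or without cycles,*

$$
\frac{\lambda_{\rm sec}}{4(t+1)}\ \le\ C_{\rm sec}\ \le\ \lambda_{\rm sec}.
$$

*The lower bound is approached by perfect linear codes. A polynomial-time algorithm finds an integer $\ell$ with $\ell/(4(t+1))\le C_{\rm sec}\le\lambda_{\rm sec}\le\ell$.*

### C. The route protocol

We first recall the dual of the multicast theorem [18], [19].

**Lemma 3.2.** *Suppose each hub holds a vector in $\mathbb F^\theta$. If $G$ is acyclic, a deterministic linear code of congestion 1 delivers their sum to $d$. For general $G$, $N$ such sums can be delivered with congestion $N+|V|$.*

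*Proof.* In the acyclic case, take a linear code with indeterminate coefficients in which $d$ outputs $\sum_{h\neq d}A_hx_h$, where $x_h\in\mathbb F^\theta$ is the input of hub $h$. Routing along $\theta$ feasible paths from $h$ shows that $\det A_h$ is a nonzero polynomial. For large $q$, one choice of coefficients makes every $A_h$ invertible. Each hub then multiplies its vector by $A_h^{-1}$ before using it as input, and $d$ adds its own vector.

In general, apply this argument to the time-expanded graph with $N+|V|$ rounds and unlimited memory at the nodes. Pipelining gives each hub a flow of value $N\theta$ to the last copy of $d$. ∎

**Protocol 3.1 (Route protocol).** We are given a feasible family of $F$ routes. The origin of route $p$ holds a symbol $m_p$. The dimension $r$ of the vectors $\mu_p$ is a multiple of $\theta$.

1. Consider the sequence of forward and backward arcs of a route. Place a *collider* wherever a forward arc is followed by a backward arc, and at the origin if the first arc is backward. Every collider is at a hub or at a U-turn. If there are $j$ colliders, they cut the route into pieces $0,\dots,j$.

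2. Piece 0 is a possibly empty directed path of $G$, and it carries $a_0=m_p$. Each piece $i\ge1$ runs backward and then forward, so it consists of two directed paths of $G$ leaving one node. (In the last piece the forward part may be empty.) That node draws a fresh uniform symbol $a_i$ and sends it along both paths. Thus $d$ obtains $a_j$.

3. Collider $i$ forms $w_i=a_{i-1}+a_i$. For a U-turn on $e=(v,h)$, both symbols stop at $v$, which sends only $w_i$ over $e$. In all cases $w_i$ is now held by a hub.

4. Each hub multiplies every value $w_i$ it holds by the vector $\mu_p$ of the corresponding route, and adds the results. Lemma 3.2, used $r/\theta$ times, delivers the sum over all hubs to $d$.

**Claim 3.1.** *In Protocol 3.1, $d$ recovers $\sum_pm_p\mu_p$. The congestion is at most $2+r/\theta$ if $G$ is acyclic, and approaches this bound per run over many runs otherwise. The view of a set $B$ is a function of the symbols $m_p$ whose routes visit $B$ and of a random variable independent of $(m_1,\dots,m_F)$.*

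*Proof.* On each route, $m_p=a_j+\sum_iw_i$, which gives decodability. Steps 2 and 3 send at most one symbol for each use of $e^+$ or $e^-$, so they have congestion 2.

Let $W$ collect the values $w_i$ of all routes. For fixed $a_0$, the map $(a_1,\dots,a_j)\mapsto(w_1,\dots,w_j)$ is a bijection. Hence $W$ is independent of $(m_1,\dots,m_F)$. All transmissions of Step 4 are functions of $W$. Apart from these and entries of $W$, a node sees only symbols $a_i$ of routes that visit it. Those symbols are determined by $m_p$ and $W$. ∎

### D. Proof of Theorem 3.1

We begin with **achievability**. For an integer $\ell\ge1$, scale the capacities and $\ell$ so that $\theta=\ell/(2(t+1))$ is an integer. In $H(d,\theta)$, give every hub in $U$ vertex capacity $2\theta$. The *test at $\ell$* asks whether there is a flow of value $\ell$ from $s^+$ to $d$.

Suppose the test fails. Then some set $B$ of hubs in $U$ and some set $A$ of finite-capacity arcs separate $s^+$ from $d$, with

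$$2\theta|B|+c(A)<\ell=2\theta(t+1).$$

So $|B|\le t$. Let $\Gamma$ be the set of edges with an arc in $A$. By Lemma 3.1(b), $s$ is not linked to $d$ under $(\Gamma,B)$. Therefore $\lambda_{\rm sec}<\ell$.

Suppose the test succeeds. An integral flow gives $F=\ell$ feasible routes from $s$. Each node of $U$ is visited by at most $2\theta$ of them: hubs by their vertex capacity, and non-hubs by Lemma 3.1(a).

Let $r=2\theta$. Given $K\in\mathbb F^r$, the source picks $(m_p)$ uniformly subject to $\sum_pm_p\mu_p=K$ and runs Protocol 3.1. The $m_p$ are then independent and uniform. An eavesdropping set is visited by at most $2\theta t=F-r$ routes. Claim 3.1 and (1) give perfect secrecy. The congestion is 4, in the limit if $G$ has cycles, so the rate is $r/4=\ell/(4(t+1))$.

The test succeeds at $\ell=\lambda_{\rm sec}$, which proves the lower bound. For the algorithm, regard the test at $0$ as successful, and note that it fails at $2c(E)+1$. Binary search finds an integer $\ell$ at which it succeeds while it fails at $\ell+1$. No monotonicity is needed. Each test takes polynomially many maximum-flow computations, and this $\ell$ has the stated properties.

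We turn to the **converse**. Suppose $s$ is not linked to $d$ under $(\Gamma,B)$, and put $Z=Z_d(\Gamma)$. Let $Z_1$ be the undirected component of $s$ in the subgraph of $G-\Gamma$ induced on $Z\setminus B$. If $s\notin Z$, let $Z_1$ be empty. Put $Z_2=Z\setminus(B\cup Z_1)$, so $d\in Z_2$. In $G-\Gamma$, no edge enters $Z$, and no edge joins $Z_1$ and $Z_2$.

At any point of a code, let $\mathsf A$ consist of $K$ and the current view of $Z_1$. Let $\mathsf D$ and $\mathsf E$ be the current views of $Z_2$ and $B\cap Z$. Consider

$$\Psi=I(\mathsf A;\mathsf D\mid\mathsf E),$$

which is initially zero. A transmission $X$ changes it as follows.

- If its recipient is outside $Z$, nothing changes.
- If it is sent on $\Gamma$, adding it to $\mathsf A$, $\mathsf D$ or $\mathsf E$ increases $\Psi$ by at most $H(X)$.
- Otherwise its sender is in $Z$. If the sender is in $B$, then $X$ is a function of $\mathsf E$ and $\Psi$ is unchanged. If the sender is in $Z_1$, then $X$ is a function of $\mathsf A$ and is added to $\mathsf A$ or to $\mathsf E$. Neither increases $\Psi$, since $I(\mathsf A;\mathsf D\mid\mathsf E,X)\le I(\mathsf A,X;\mathsf D\mid\mathsf E)=\Psi$. A sender in $Z_2$ is symmetric.

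At the end, $\Psi\le nc(\Gamma)$. Secrecy and Fano's inequality now give

$$H(K)\le I(K;\mathsf E)+\Psi+H(K\mid\mathsf D)\le nc(\Gamma)+o(n). \qquad ∎$$

We record the case needed in Section IV.

**Corollary 3.1.** *Let $G$ be acyclic, $t=1$ and $\lambda_{\rm sec}\ge\delta$, where $4$ divides $\delta$. A linear scheme of congestion 4 sends $\delta/2$ symbols from $s$ to $d$, and the distribution of each vulnerable node's view does not depend on those symbols.*

### E. Multiple terminals

**Corollary 3.2.** *With $k$ terminals, $\lambda_{\rm sec}/(4(t+1)k)\le C_{\rm sec}\le\lambda_{\rm sec}$, and $C_{\rm sec}$ can be approximated within a factor $4(t+1)k$ in polynomial time.*

*Proof.* Send $K$ to each terminal by Theorem 3.1, with independent randomness. Given $K$, the views in different runs are independent, and their distributions do not depend on $K$. The converse applies to each terminal. For the algorithm, take the least $\ell$ over the terminals. ∎

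The factor $k$ is necessary for this cut, for the same reason as in secure groupcast [23]. Take unit edges $s\to u$, $u\to d_i$, $x_i\to s$ and $x_i\to d_i$ for $1\le i\le k$, with $t=1$ and $U=\{u,x_1,\dots,x_k\}$. Then $\lambda_{\rm sec}=1$. Let $Y$ be the transmission on $(s,u)$. Decoding at $d_i$ and secrecy at $u$ give $I(\xi_{x_i};Y\mid K)\ge H(K)-o(n)$. The $\xi_{x_i}$ are independent given $K$, so $n\ge H(Y)\ge kH(K)-o(n)$. Hence $C_{\rm sec}\le1/k$.

### F. The exact capacity

The next theorem explains why we settle for an approximation. It is a node counterpart of the link reduction in [7], and it is proved in the Appendix.

**Theorem 3.2.** *From an acyclic multiple-unicast network $\mathcal N$ with unit edges and $m$ sessions, one can build in polynomial time an acyclic secure-multicast instance with unit edges, one terminal, $t=1$ and $U=V\setminus\{s,d\}$, with the following properties.*

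(a) *$C_{\rm sec}=m$ if and only if $(1,\dots,1)$ lies in the vanishing-error capacity region of $\mathcal N$.*

(b) *For each finite alphabet of size at least 2, a perfect code sends $m$ symbols using one symbol per edge if and only if $\mathcal N$ is solvable over that alphabet.*

*Consequently, it is undecidable whether a code as in (b) exists over some alphabet.*

## IV. Answering Question 2

Suppose several keys are disseminated with independent randomness. Their sum is hidden from every node from which at least one of them is hidden. So it suffices to cover all eavesdroppers with few keys.

We build two kinds of keys. The first is hidden from one prescribed node. The second is hidden from all nodes outside a few sets of bottlenecks. We then show that one further key of each kind takes care of a whole set of bottlenecks.

### A. Statement of the main theorem

**Theorem 4.1.** *For every key-cast instance (acyclic, with one eavesdropping node and $k\ge2$ terminals),*

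$$
\frac{\lambda_{\rm key}}{1404\,k^5}\ \le\ C_{\rm key}\ \le\ k\,\lambda_{\rm key}.
$$

*The lower bound is achieved by a perfect linear code. A polynomial-time algorithm finds an integer $\ell$ with $\ell/(1404k^5)\le C_{\rm key}\le k\ell$.*

### B. Preliminary definitions and claims

Fix a topological order of $V$. For an integer $\ell\ge1$, set

$$
F=\frac{\ell}{2k},\qquad \kappa=\frac F{2k},\qquad \theta=\frac\kappa2,\qquad \delta=\frac\kappa9,\qquad r=\frac F2=k\kappa .
$$

After scaling $\ell$ and the capacities by $144k^2$, all of these are integers and $4$ divides $\delta$. We write $H_d=H(d,\theta)$ and call its hubs *$d$-hubs*.

**Definition 4.1 (Routable sources).** Let $u\in V\setminus D$. A multiset $P$ of nodes of $V\setminus\{u\}$ is *$u$-routable* if, for every terminal $d$:

1. $G$ has a feasible family of directed paths to $d$, one from each member of $P$;
2. $H_d$ has a feasible family of routes, one from each member of $P$, none of which visits $u$ if $u$ is a $d$-hub.

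**Claim 4.1.** *In polynomial time one finds either a $u$-routable multiset $P_u$ of size $F$, or a proof that $\lambda_{\rm key}<\ell$.*

*Proof.* The definition imposes a flow condition in each of $2k$ networks: $k$ copies of $G$, and the graphs $H_d$, with $u$ deleted when it is a $d$-hub. Scan the nodes other than $u$. Add each with the largest multiplicity that keeps $P$ routable, and stop if $|P|$ reaches $F$. These multiplicities are found by maximum-flow computations.

Suppose the scan ends with $|P|<F$. Routability passes to sub-multisets, so no node can be added. In each of the $2k$ networks, fix a flow that routes $P$, and let $N$ be the set of vertices that cannot reach the terminal in the residual network. Arcs leaving $N$ are saturated and arcs entering $N$ carry no flow. So the capacity leaving $N$ is at most $|P|$.

Let $\Gamma$ be the set of edges of $G$ that underlie these $2k$ cuts. Then $c(\Gamma)\le2k|P|<\ell$.

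For every $v\ne u$, the vertex $v$ or $v^+$ lies in one of the sets $N$, since otherwise all $2k$ flows could be augmented from it. If that set belongs to a copy of $G$ with terminal $d$, then $v\notin Z_d(\Gamma)$. If it belongs to $H_d$, apply Lemma 3.1(b), with $B=\{u\}$ when $u$ is a $d$-hub and $B=\emptyset$ otherwise. In both cases $v$ is not linked to $d$ under $(\Gamma,\{u\})$. The node $u$ itself is never linked. Hence $\lambda_{\rm key}<\ell$. ∎

The *test at $\ell$* succeeds if this procedure finds $P_u$ for every $u\in V\setminus D$. Assume for now that it does.

**Definition 4.2 (Exposure).** For $h\in V\setminus D$ and $d\in D$, let $\mathrm{Exp}(h,d)$ be the set of nodes $w\in V\setminus D$ for which there is a set $\Gamma$ with $c(\Gamma)<\delta$ such that $h$ is not linked to $d$ under $(\Gamma,\{w\})$.

Note that $h\in\mathrm{Exp}(h,d)$. If $\rho(h,d)\ge\delta$, then Corollary 3.1 applies with source $h$ and vulnerable set $V\setminus(D\cup\mathrm{Exp}(h,d))$.

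### C. Two key protocols

In both protocols, each member $p$ of $P_u$ draws a fresh uniform symbol $m_p$, and the key is $\sum_pm_p\mu_p\in\mathbb F^r$. By (1), the key is hidden from any node whose view depends on the $m_p$ only through at most $F-r=k\kappa$ of them.

**Protocol 4.1 (Key against $u$).** For every terminal, run Protocol 3.1 on the routes of Definition 4.1, with independent pads.

For each terminal, fewer than $2\theta=\kappa$ routes visit $u$. This follows from the definition when $u$ is a hub, and from Lemma 3.1(a) otherwise. By Claim 3.1, the key is hidden from $u$. The congestion is at most $k(2+r/\theta)=k(2+2k)\le3k^2$.

**Protocol 4.2 (Collected key from $P_u$).** For every terminal $d$, do the following with the directed paths of Definition 4.1.

1. Scan the non-terminal nodes in topological order. Whenever a node $h$ lies on at least $\kappa$ paths that have not yet been stopped, stop all of them at $h$. Call $h$ a *collector for $d$*, and call the members of $P_u$ on these paths its *group*.
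2. Forward each $m_p$ along its path, up to its collector if it has one, and otherwise up to $d$.
3. Each collector $h$ sends the symbols of its group to $d$ by independent runs of Corollary 3.1, with vulnerable set $V\setminus(D\cup\mathrm{Exp}(h,d))$.

Step 3 is valid because the original paths of the group show that $\rho(h,d)\ge\kappa$. Groups are disjoint, so each terminal has at most $F/\kappa=2k$ collectors. Let $\mathrm{Exp}(P_u)$ be the union of the at most $2k^2$ sets $\mathrm{Exp}(h,d)$, where $d\in D$ and $h$ is a collector for $d$.

**Claim 4.2.** *Protocol 4.2 has congestion at most $153k^2$. Its key is hidden from every non-terminal node outside $\mathrm{Exp}(P_u)$.*

*Proof.* A group of size $g$ needs $\lceil2g/\delta\rceil$ runs of congestion 4. The congestion for one terminal is therefore at most $1+8F/\delta+8k=1+152k\le153k$.

A node outside $\mathrm{Exp}(P_u)$ is not a collector. In Step 2 it sees fewer than $\kappa$ symbols for each terminal, counting those it generates. Its view in Step 3 is independent of all the $m_p$. ∎

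The next claim is the main step, and it uses acyclicity in an essential way.

**Claim 4.3.** *Let $\rho(h,d)\ge\kappa$, and let $u$ be the last node of $\mathrm{Exp}(h,d)$ in topological order. Then no other node of $\mathrm{Exp}(h,d)$ lies in $\mathrm{Exp}(P_u)$.*

*Proof.* Suppose $w\in\mathrm{Exp}(h,d)\setminus\{u\}$ also lies in $\mathrm{Exp}(h',d')$, where $h'$ is a collector for $d'$ in the protocol for $P_u$. Let $\Gamma$ be the union of the three edge sets that witness

$$u\in\mathrm{Exp}(h,d),\qquad w\in\mathrm{Exp}(h,d),\qquad w\in\mathrm{Exp}(h',d').$$

Then $c(\Gamma)<3\delta=\kappa/3<\theta$. In this proof, "linked" means linked to $d$ under $(\Gamma,\{u\})$. In particular, $h$ is not linked.

Take $\kappa$ feasible directed paths from $h$ to $d$. More than $2\kappa/3$ of them avoid $\Gamma$. Each of those contains both $w$ and $u$, with $w$ first. This has two consequences. First, $\rho(u,d)>\theta$, so $u$ is a $d$-hub. Second, $w$ is joined to $h$ by a path of $G-\Gamma$ inside $Z_d(\Gamma)\setminus\{u\}$, so $w$ is not linked.

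Now consider the group of $h'$. At least $\kappa-c(\Gamma)$ of its members have an original path to $d'$ that avoids $\Gamma$. Each such path passes through $h'$, and so it contains $w$. Its initial segment up to $w$ avoids $u$, because $u$ comes after $w$. The segment lies in $Z_d(\Gamma)$, because $w$ does. Since $w$ is not linked, at least $\kappa-c(\Gamma)$ members of $P_u$ are not linked.

On the other hand, $u$ is a $d$-hub, so the routes of $P_u$ in $H_d$ do not visit it. All but at most $2c(\Gamma)$ of these routes avoid $\Gamma$. By Lemma 3.1(c), their origins are linked. Hence $\kappa-c(\Gamma)\le2c(\Gamma)$, which contradicts $c(\Gamma)<\kappa/3$. ∎

### D. Proof of Theorem 4.1

For **achievability**, suppose the test at $\ell$ succeeds. Choose any $u_0\in V\setminus D$ and run Protocol 4.2 from $P_{u_0}$. For each terminal $d$ and each collector $h$ for $d$ in this run, let $u$ be the last node of $\mathrm{Exp}(h,d)$. Run Protocol 4.1 against $u$, and run Protocol 4.2 from $P_u$. All runs use independent randomness. The final key is the sum of their keys.

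Let $w\in V\setminus D$. If $w\notin\mathrm{Exp}(P_{u_0})$, the first key is hidden from $w$. Otherwise $w$ lies in one of the sets $\mathrm{Exp}(h,d)$, whose last node is $u$. If $w=u$, the key of Protocol 4.1 is hidden from it. If $w\ne u$, Claims 4.2 and 4.3 show that the collected key from $P_u$ is hidden from it. So the sum is uniform and independent of the entire view of $w$.

Since $k\ge2$, the total congestion is at most

$$(2k^2+1)\cdot153k^2+2k^2\cdot3k^2\le351k^4 .$$

The rate is at least $r/(351k^4)=\ell/(1404k^5)$.

By Claim 4.1, the test succeeds at $\ell=\lambda_{\rm key}$. It fails at $\ell=2kc(E)+1$, since a routable multiset has at most $c(E)$ members. Binary search, as in Section III-D, finds a successful $\ell$ with $\lambda_{\rm key}\le\ell$.

For the **converse**, suppose no node is linked to all the terminals $d_1,\dots,d_k$ under $(\Gamma,\{u\})$. Put $G'=G-\Gamma$ and $Z_i=Z_{d_i}(\Gamma)$. Order the terminals so that $u\in Z_i$ exactly when $i\le j$. Partition $V\setminus\{u\}$ into sets $V_1,\dots,V_k$ by placing each node in $V_i$ for the least $i$ such that it is not linked to $d_i$.

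Let $X$ denote all transmissions on $\Gamma$, and put $\xi_i=(\xi_v)_{v\in V_i}$. For $i\le j$, let $T_i$ denote the transmissions on edges of $G'$ from $V_i$ to $u$. For $i>j$, let $T_i$ be constant. We need two facts.

(i) *$T_i$ is a function of $(X,\xi_i)$.*

Let $A$ be the set of proper ancestors of $u$ in $G'$. For $i\le j$ we have $A\subseteq Z_i\setminus\{u\}$. So each undirected component of $G'[A]$ is either entirely linked or entirely unlinked to $d_i$. It follows that $V_i\cap A$ is a union of such components for every $i\le j$. By acyclicity, each component contains all the $G'$-ancestors of its nodes. This proves (i).

(ii) *The view of $d_i$ is a function of $X$, $T_i$ and the randomness outside $V_i$.*

A node of $Z_i\setminus\{u\}$ that is not linked to $d_i$ can reach $d_i$ in $G'$ only through $u$. If $i>j$, there is no such node, so $V_i\cap Z_i=\emptyset$. If $i\le j$, every such node lies in $A$. Consider then an edge of $G'$ from $V_i$ to a node of $Z_i\setminus\{u\}$. Both ends are unlinked, so they lie in one component of $G'[A]$, and hence both lie in $V_i$. Thus the only edges of $G'$ from $V_i$ to $Z_i\setminus V_i$ enter $u$. In either case the nodes of $Z_i\setminus V_i$, which include $d_i$, can be simulated from the stated information. This proves (ii).

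Let $J=(X,\xi_u,T_1,\dots,T_k)$. Since $K$ is a function of the nodes' randomness,

$$
H(K\mid J)=\sum_{i=1}^kI(K;\xi_i\mid J,\xi_{<i})
\le\sum_{i=1}^k\Big[I(\xi_{>i};\xi_i\mid J,\xi_{<i})+H(K\mid J,\xi_{<i},\xi_{>i})\Big].
$$

By (ii) and Fano's inequality, the second term in each bracket is $o(n)$. By (i), given $(X,\xi_{<i})$, each of $T_1,\dots,T_k$ is a function of $\xi_i$ alone or of $\xi_{>i}$ alone. Conditioning on such functions cannot increase the mutual information between $\xi_i$ and $\xi_{>i}$. Hence

$$
I(\xi_{>i};\xi_i\mid J,\xi_{<i})\le I(\xi_{>i};\xi_i\mid X,\xi_u,\xi_{<i})\le H(X),
$$

where the last step uses the independence of the nodes' randomness. For $i=k$ this term is zero. So $H(K\mid J)\le(k-1)H(X)+o(n)$.

Finally, $(\xi_u,T_1,\dots,T_k)$ is part of the view of $u$. Therefore

$$H(K)\le o(n)+H(X)+H(K\mid J)\le k\,nc(\Gamma)+o(n). \qquad ∎$$

A factor of order $k$ is necessary in the upper bound. Give each of $k\ge3$ sources $v_i$ a unit edge to every terminal except $d_i$. Add a path $g_1\to\dots\to g_k\to u$ and edges $v_i\to g_i$ and $u\to d_i$, all of unit capacity. Removing $(g_k,u)$ shows that $\lambda_{\rm key}\le1$. Yet the path can accumulate the sum of $k$ source symbols, from which every terminal learns all of them. Each non-terminal node sees at most two linear forms in these symbols. Over a large field, $k-2$ generic forms are then a secret key, so $C_{\rm key}\ge k-2$.

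## V. Conclusions and open problems

The conditions of [1] that decide whether secrecy is possible also govern its rate. For fixed $t$ and $k$, the cost of violating them by removing links determines the secure-multicast capacity within a constant factor. For fixed $k$, the same holds for key-cast over acyclic networks with one eavesdropping node.

We have not determined the best constants. The dependence on $k$ must be at least linear for these cut values, and we do not know whether the exponent 5 can be lowered to 1. Our key-cast theorem does not cover cycles or colluding nodes. It also remains open whether some other efficiently computable bound approximates either capacity within a factor independent of $k$.

## Appendix: Proof of Theorem 3.2

Let $\mathcal N$ have source-sink pairs $(a_i,b_i)$ for $1\le i\le m$. By attaching new endpoints, we may assume that $a_i$ has one outgoing edge and no incoming edge, and that $b_i$ has one incoming edge and no outgoing edge. Add nodes $s$, $d$, $y_i$, $u_i$, $z_i$ and the unit edges

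$$
s\to y_i,\quad a_i\to y_i,\quad y_i\to u_i,\quad s\to u_i,\quad b_i\to u_i,\quad z_i\to b_i,\quad z_i\to d,\quad u_i\to d .
$$

The edges $(u_i,d)$ separate $s$ from $d$, so $C_{\rm sec}\le m$.

**From $\mathcal N$ to a secure code.** Identify the message alphabet of a code for $\mathcal N$ with a cyclic group, and write $K=(K_1,\dots,K_m)$. Nodes $a_i$, $s$ and $z_i$ draw independent uniform symbols $\alpha_i$, $\gamma_i$ and $\zeta_i$, respectively.

- Node $a_i$ sends $\alpha_i$ to $y_i$, and through $\mathcal N$ to $b_i$.
- The source sends $K_i+\gamma_i$ to $y_i$, and $\gamma_i$ to $u_i$.
- Node $y_i$ sends $K_i+\gamma_i+\alpha_i$ to $u_i$.
- Node $z_i$ sends $\zeta_i$ to $b_i$ and to $d$, and $b_i$ sends $\zeta_i-\alpha_i$ to $u_i$.
- Node $u_i$ forms $K_i+\zeta_i$ and sends it to $d$.

The inputs of $y_i$, and those of $u_i$, are uniform and independent of $K$. The other vulnerable nodes see only pads. If $b_i$ uses an estimate of $\alpha_i$, secrecy remains perfect, and decoding fails only when some estimate is wrong. This proves the "if" directions of (a) and (b).

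**From a secure code to $\mathcal N$.** Consider codes with $H(K)=mn-o(n)$. In case (b), $2^n$ is the alphabet size and all $o(n)$ terms below are zero. Let $Y_i$ be the transmission on $(u_i,d)$, and let $\zeta_i=\xi_{z_i}$. Write $Y=(Y_i)_i$ and $\zeta=(\zeta_i)_i$.

Decoding gives $I(K;Y\mid\zeta)\ge mn-o(n)$, while $H(Y_i)\le n$ for each $i$. It follows that $H(Y\mid K,\zeta)=o(n)$ and $H(Y_i\mid\zeta)\ge n-o(n)$. The triple $(K,\zeta_i,Y_i)$ is independent of the other $\zeta_j$. Hence $I(K;Y_i\mid\zeta_i)\ge n-o(n)$. Let $T_i$ be the view of $u_i$. It determines $Y_i$, so secrecy at $u_i$ gives

$$I(K;\zeta_i\mid T_i)\ge n-o(n).$$

Let $\alpha_i$ be what $a_i$ sends into $\mathcal N$, and let $\beta_i$ be what $b_i$ receives from $\mathcal N$. Put

$$\mathsf A=(K,\xi_s,\xi_{y_i},\xi_{a_i}),\qquad \mathsf D=(\zeta_i,\xi_{b_i},\beta_i).$$

The view $T_i$ consists of a function of $\mathsf A$, a function of $\mathsf D$, and independent randomness. Therefore

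$$
n-o(n)\le I(\mathsf A;\mathsf D\mid T_i)\le I(\mathsf A;\mathsf D)=I(\xi_{a_i};\beta_i)\le I(\alpha_i;\beta_i).
$$

The $\alpha_i$ are independent of one another and of the randomness at the internal nodes of $\mathcal N$.

In case (b), the last display forces each $\alpha_i$ to be uniform and a function of $\beta_i$. Fixing the internal randomness gives a solution of $\mathcal N$.

In case (a), regard $(\alpha_i)_i\mapsto(\beta_i)_i$ as a memoryless interference channel. Independent random codebooks, with interference treated as noise, achieve the rates $I(\alpha_i;\beta_i)$ simultaneously. The internal randomness can then be fixed by averaging. So $(1,\dots,1)$ lies in the capacity region.

Finally, Li [14] proved that it is undecidable whether an acyclic network is solvable over some finite alphabet of size at least 2. As he notes, the reduction of [24] extends this to multiple-unicast networks. Together with (b), this gives the last assertion. ∎
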